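# Accuracy and Event-Rate Limits of Adaptive Output Feedback with Two Asynchronous Event Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zuo and Zhu stabilize uncertain output-feedback systems through two event detectors, a send-on-delta detector at the plant and a coarser one at the controller. This paper bounds what any controller can achieve with these detectors if it must tolerate some positive disturbance amplitude. The plant is globally Lipschitz, its parameter and initial state lie in known compact sets, and the input amplitude is unconstrained. The answer depends on the number of sensor levels in the target band. With at most one level, the band is attainable exactly when some output motion inside it makes the linearization contract. With two levels, the two event rates must satisfy a binary-entropy inequality. This inequality describes the whole rate region, up to its boundary, for affine plants of any order and for second-order plants with one nonlinearity. It gives the exact infimal controller rate for every plant in the class if the actuator may buffer an input sequence. With three or more levels, both rates can be made arbitrarily small, provided the second threshold is at most twice the first.

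**Index Terms**—Event-triggered control; Sampled transmitted output; Rate region; Fundamental limits.

## I. Introduction

Event-triggered control saves network resources by sending a signal only after it has changed by a prescribed amount. A design is judged by its accuracy and by the number of events it generates, so one would like to know which combinations are possible at all.

Adaptive stabilization from an event-triggered output was obtained in [2], with part of the controller located at the plant. Zuo and Zhu [1] removed the plant-side computation. In their scheme a detector ED1 transmits the output whenever it has moved by $\gamma_y$. A second detector ED2, with threshold $\gamma_{\bar y}>\gamma_y$, samples the transmitted value and updates the controller. They prove semiglobal practical stability and observe numerically that accuracy trades against event counts. They give no lower bound.

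The known limits concern other information structures. The data-rate theorems [3], [4] place an encoder at the plant, and [5], [6] study the information carried by event times. The closest result is that of Pearson, Hespanha and Liberzon [7]. For linear plants with a full-state encoder, they found the exact trade-off between the symbol rate and the rate of non-silent symbols. For nonlinear plants, Da Silva and Kawan [8] bound the data rate needed for invariance from above by positive Lyapunov exponents, and prove equality under uniform hyperbolicity. The lower bounds of [9], [10] assume partial or uniform hyperbolicity and subtract a dynamical entropy term.

This paper treats the plants and detectors of [1], with arbitrary computation at the controller. Let $\nu$ be the number of sensor levels in the band $|y|\le\epsilon$, and let $R_1,R_2$ be the average rates of ED1 and ED2. Under the assumptions listed in the abstract, the contributions are as follows.

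1. For $\nu=2$, every controller satisfies
$$R_2\,h\big(\min\{R_1/R_2,\,1/2\}\big)\ge H,$$
where $h$ is the binary entropy and $H$ is the least unstable volume growth rate along output motions in the band. No hyperbolicity is assumed and no entropy term is lost.
2. The bound is tight, with a zero-order hold (ZOH), for affine plants and for second-order plants with one nonlinearity, including the example of [1]. In particular, the binary trade-off of [7] is reached with no encoder, no state measurement and an unknown parameter. With an input buffer, the infimum of $R_2$ is $H/\ln2$ for every plant in the class, with $H$ taken at the worst parameter.
3. For $\nu\le1$ we give a necessary and sufficient condition for the accuracy to be attainable. For $\nu>\lceil\gamma_{\bar y}/\gamma_y\rceil$, all positive rates suffice. The three cases are exhaustive when $\gamma_{\bar y}\le2\gamma_y$, as in both simulations of [1].

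Section II formulates the problem. Section III develops the controller and proves the main theorem. Section IV gives examples and Section V concludes.

## II. Notations and Problem Formulation

### A. Notations

Norms are Euclidean, and $C$ denotes a constant that may change from line to line. For a linear map $g$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and exterior powers $\wedge^kg$, put
$$\Delta(g)=\max_{k\ge0}\|\wedge^kg\|=\prod_i\max\{1,\sigma_i\}.$$
This quantity is submultiplicative. Let $h(p)=-p\ln p-(1-p)\ln(1-p)$ and
$$\mathcal C(R_1,R_2)=R_2\,h\big(\min\{R_1/R_2,1/2\}\big),\qquad \mathcal C(R_1,0)=0.$$
The function $\mathcal C$ is continuous, nondecreasing in each argument and homogeneous of degree one. Write $B(L,J)=\sum_{i\le J}\binom Li$. We use the standard estimates
$$B(L,J)\le e^{\mathcal C(J,L)},\qquad \lim_{L\to\infty}\tfrac1L\ln B(L,\lfloor pL\rfloor)=h(p)\quad(0<p\le\tfrac12).\tag{1}$$

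### B. Problem Formulation

Consider the plant of [1] with a measurable disturbance $w$:
$$\dot x=Ax+\theta\psi(y)+bu+w,\qquad y=c^{\top}x=x_1.\tag{2}$$
Here $x\in\mathbb R^n$, $Ax=(x_2,\dots,x_n,0)^\top$ and $b=(0,\dots,0,1)^\top$.

**Assumption II.1.** The known function $\psi:\mathbb R\to\mathbb R^n$ is continuously differentiable with bounded derivative. The parameter $\theta$ lies in a known compact set $\Theta\subset\mathbb R$. The initial state lies in a known compact set $X_0\subset\{x_1=\ell\}$, where $\ell$ is the value transmitted at time zero.

Starting from $\bar t_0=t_0=0$, the detectors are
$$\bar t_{k+1}=\inf\{t>\bar t_k:|y(t)-y(\bar t_k)|\ge\gamma_y\},\tag{ED1}$$
$$t_{j+1}=\inf\{t>t_j:|\bar y(t)-\bar y(t_j)|\ge\gamma_{\bar y}\ \text{ or }\ t\ge\tilde t_{j+1}\},\tag{ED2}$$
where $\bar y(t)=y(\bar t_k)$ on $[\bar t_k,\bar t_{k+1})$. The points of $\ell+\gamma_y\mathbb Z$ are called *levels*. Thus $\bar y(t)$ is the last level visited by $y$. We call $\bar y(t_j)$ a *reading*.

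A *controller* is any rule that computes, from $(t_i,\bar y(t_i))_{i\le j}$, a timer $\tilde t_{j+1}\in(t_j,\infty]$ and the input to be used until $t_{j+1}$. It is a *ZOH controller* if this input is constant. It is a *buffered controller* if the input may have finitely many constant pieces. The controller of [1] is a ZOH controller, since its other triggering conditions reduce to a timer [1, Sec. III-A].

**Definition II.1.** A controller *attains accuracy* $\epsilon>0$ if there is $d>0$ such that, for all $\theta\in\Theta$, $x(0)\in X_0$ and $\|w\|_\infty\le d$, the solution is complete and free of Zeno behavior, $x$ and $u$ are bounded, and $|y(t)|\le\epsilon$ for all large $t$. It *achieves* $(R_1,R_2)\in[0,\infty]\times[0,\infty)$ if these solutions also satisfy
$$\limsup_{t\to\infty}N_i(t)/t\le R_i,\qquad i=1,2,$$
where $N_i(t)$ counts the events of ED$i$ in $[0,t]$.

**Remark II.1.** The bound $d$ may be arbitrarily small and may depend on the controller. It excludes designs that rely forever on an exact event time observed during the transient.

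We assume that $\pm\epsilon$ are not levels. Let $\nu$ be the number of levels in $[-\epsilon,\epsilon]$ and let $m=\lceil\gamma_{\bar y}/\gamma_y\rceil$. If $\nu\ge2$, denote these levels by $\ell_0<\ell_1<\cdots$. Since the band is symmetric, the lowest is negative and the highest is positive.

## III. Main Results

### A. Growth Rates

For each $y$, the undisturbed plant has an equilibrium $x^{\rm e}(y)$, given by $x_1=y$, $x_{i+1}=-\theta\psi_i(y)$ and $u=-\theta\psi_n(y)$. Its linearization is
$$\mathcal A(y)=A+\theta\psi'(y)c^\top.$$
A *schedule* consists of dwell points $y_1,\dots,y_q\in(-\epsilon,\epsilon)$ and dwell times $T_1,\dots,T_q\ge0$. Its duration is $T=\sum T_i>0$ and its product is $g=e^{\mathcal A(y_q)T_q}\cdots e^{\mathcal A(y_1)T_1}$. Taking infima over all schedules, define
$$\kappa(\theta)=\inf\frac{\ln\|g\|}T,\qquad H(\theta)=\inf\frac{\ln\Delta(g)}T.$$
Let $\Delta_q(T)$ be the infimum of $\Delta(g)$ over schedules of duration $T$ with $q$ dwell points. The slow-switching version of $H$ is
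$$H_s(\theta)=\inf_q\ \liminf_{T\to\infty}\frac{\ln\Delta_q(T)}T\ \ge H(\theta).$$
The next two lemmas are proved in the appendix. The first is the basis of all our lower bounds.

**Lemma III.1.** Fix $\theta$, a closed ball $Q$ and $\eta>0$. For all large $T$, uniformly in the input, the set of $x(0)\in Q$ whose undisturbed trajectory satisfies $|y|\le\epsilon$ on $[0,T]$ and $x(T)\in Q$ has volume at most $e^{-(H-\eta)T}$. This remains true if $A$ is replaced by $A+\mu I$ in (2) and in the definition of $H$.

**Lemma III.2.** The equality $H_s=H$ holds if $\psi$ is affine, if $n=1$, or if $n=2$ and $\psi'([-\epsilon,\epsilon])$ is convex. The last case includes every second-order plant in which $\psi_1$ or $\psi_2$ is affine.

### B. Fast Maneuvers and Parameter Estimation

The controller will use the input to interrogate the fixed sensor, an idea that goes back to Delchamps [11]. The integrator chain $\dot v=Av+bu$ admits two operations of arbitrarily small duration $\tau$, from any given state.

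*Move.* The constant input that brings $v_1$ to a target $a$ gives
$$v_1(\tau s)=v_1(0)+(a-v_1(0))s^n+O(\tau),\qquad0\le s\le1.$$
So $v_1$ is as close as desired to a monotone path.

*Reset.* With $n$ constant pieces of equal length, $v$ reaches any given state with the same first coordinate, while $v_1$ varies by $O(\tau)$. To see this, subtract $v_1(0)$ from $v_1$, rescale time by $\tau$ and multiply $v_i$ by $\tau^{i-1}$. Both endpoints become $O(\tau)$, and the sampled chain is controllable in $n$ steps.

A *maneuver* is a finite sequence of these operations starting from $v=0$, with durations chosen one after another. Apply its input to (2) from a time $t'$. The equation for $x-v$ does not contain $u$, and contains $v$ only through $\psi(y)$. Hence
$$x(t)=x(t')+v(t)+O(\tau)\tag{3}$$
during the maneuver, where $\tau$ is now its total duration. The constant depends only on the plant and on bounds for $x(t')$, $v_1$ and $w$. In particular, one move and one reset *translate* the state by any chosen vector, up to $O(\tau)$.

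If the threshold condition of ED2 fires during a planned operation, the controller keeps its planned input and timer.

Replacing $x_{i+1}$ by $x_{i+1}+\theta\psi_i(\ell)$ and enlarging $X_0$, we may assume $\psi_i(\ell)=0$ for $i<n$. This does not change $\psi'$. If now $\psi\equiv0$, the parameter plays no role and we take $\Theta$ to be a point.

**Lemma III.3.** For every $\eta>0$ there are $d>0$ and a ZOH experiment of finite length, with finitely many events, that determines $\theta$ and the final state to within $\eta$.

**Proof.** We first find an input for which $(x(0),\theta)\mapsto y(\cdot)$ is injective on $X_0\times\Theta$ when $w=0$. Suppose two trajectories have the same output. Their difference satisfies $e_1\equiv0$ and $\dot e=Ae+(\theta-\theta')\psi(y)$. If $\theta=\theta'$, then $e\equiv0$. Otherwise
$$\sum_iI^i[\psi_i(y)]\quad\text{is a polynomial of degree less than }n,\tag{4}$$
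where $I$ denotes integration from zero.

Let $k$ be the least index with $\psi_k\not\equiv0$, and choose $y^\sharp$ with $\psi_k(y^\sharp)\ne0$. Apply $u=0$ on $[0,\tau/2)$ and $u=n!\,(y^\sharp-\ell)(2/\tau)^n$ on $[\tau/2,\tau]$. By (3), uniformly on $X_0\times\Theta$,
$$y(\tau s)\to r(s):=\ell+(y^\sharp-\ell)\max\{2s-1,0\}^n\qquad(\tau\to0).$$
Suppose (4) occurs for arbitrarily small $\tau$. Rescale time, divide by $\tau^k$ and pass to the limit. Then $I^k[\psi_k(r)]$ is a polynomial of degree less than $n$. For $k=n$ this forces $\psi_k(r)\equiv0$. For $k<n$ it makes $\psi_k(r)$ a polynomial that vanishes on $[0,1/2]$, with the same conclusion. This contradicts $\psi_k(r(1))\ne0$. So the map is injective for some $\tau$, which we fix.

By compactness its inverse is uniformly continuous, and the outputs are equicontinuous. It therefore suffices to know $y$ accurately at finitely many instants. At each of them, interrupt the input, move $v_1$ to $3\gamma_y$, and return $v$ to zero. Take closely spaced readings during the rise. Two consecutive readings must differ, and $y$ equals the later one at some instant between them. Subtracting $v_1$ gives the required sample to any accuracy, by (3). As $d$ and the durations of the interruptions tend to zero, so does their effect on the trajectory. ∎

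### C. Controller Design

Fix $\theta_0\in\Theta$ and a schedule with duration $T$ and product $g$. In this subsection all equilibria and matrices refer to $\theta_0$. We construct a cycle that returns the ball $|x-x^{\rm e}(0)|\le\rho$ into itself and keeps $|y|<\epsilon$.

The pair $(c^\top,\mathcal A(0))$ is observable. Hence, for a small $\beta>0$, the matrix $\mathcal O$ with rows $c^\top e^{\mathcal A(0)(i-1)\beta}$, $1\le i\le n$, is invertible. Put
$$W=e^{\mathcal A(0)(n-1)\beta}\mathcal O^{-1},\qquad\delta=1/(4\sqrt n\|W\|).$$

***Step 1.*** Visit $x^{\rm e}(y_1),\dots,x^{\rm e}(y_q),x^{\rm e}(0)$ in turn, translating by the differences of consecutive equilibria. At $y_i$, hold the equilibrium input for time $T_i$.

***Step 2.*** Hold the equilibrium input for $y=0$. At $n$ instants separated by holding times $\beta$, estimate the current output $z_i$ with error $|z_i-\hat z_i|\le\delta\rho$. Each estimate uses a maneuver, described below, that ends at $v=0$.

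***Step 3.*** Translate by $-W\hat z$.

Let $e_0$ and $e_f$ be the deviations from $x^{\rm e}(0)$ before Steps 1 and 3. If maneuvers took no time, $w=0$ and $\theta=\theta_0$, linearization would give $z=\mathcal Oge_0+o(\rho)$ and $e_f=Wz+o(\rho)$. We first choose $\rho$ small. We then choose the maneuver durations, $d$ and $|\theta-\theta_0|$ small. By (3) and Gronwall's inequality,
$$|z-\mathcal Oge_0|\le\rho/4,\qquad|e_f-Wz|\le\rho/4,\tag{5}$$
whatever the readings are. Thus $|e_f-W\hat z|\le\rho/2$, and Step 3 returns the state to the ball.

Throughout the cycle, $y$ stays within $O(\rho)$ of a fixed compact subinterval of $(-\epsilon,\epsilon)$, so it stays in the band for small $\rho$. Each move, reset or hold causes at most $\nu$ ED1 events, because $y$ is close to a monotone path. Only finitely many input waveforms will occur in a cycle, so $x$ and $u$ remain bounded under repetition.

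It remains to describe the estimates in Step 2.

*Estimation when $\nu>m$.* Fix a small $\mu>0$, before choosing $\rho$. Move $v_1$ to $\ell_0-\mu$, where the reading is $\ell_0$. Then move it to $\ell_m+\mu$. The threshold condition of ED2 fires exactly when $y$ reaches $\ell_m$. At that instant $\ell_m-v_1$ approximates $z_i$, by (3). Round this value to a multiple of $\delta\rho$ and return $v$ to zero. The number of events is bounded independently of $T$.

*Estimation when $\nu=2$.* Let $G$ be the lower triangular Cholesky factor of
$$GG^\top=I+\mathcal Ogg^\top\mathcal O^\top.$$
Then $\|G^{-1}\|\le1$, $\|G^{-1}\mathcal Og\|\le1$, $G_{ii}\ge1$ and $\det G\le C\Delta(g)$. By (5), $|G^{-1}z|\le2\rho$. Taking the $i$th row and using the earlier estimates gives
$$\Big|z_i+G_{ii}\sum_{j<i}(G^{-1})_{ij}\hat z_j\Big|\le(2+\sqrt n\,\delta)\,G_{ii}\,\rho.$$
So $z_i$ lies in one of $M_i\le CG_{ii}$ known consecutive cells of length $\delta\rho$, and
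$$\prod_iM_i\le C\Delta(g),\tag{6}$$
with $C$ independent of the schedule and of $\rho$.

Move $v_1$ to $(\ell_0+\ell_1)/2$, where the reading is $\ell_0$ or $\ell_1$. To compare $z_i$ with a boundary $s$ between remaining cells, make one move and read at its end:

- If the current reading is $\ell_0$, move $v_1$ to $\ell_1-s$. A changed reading is interpreted as $z_i\ge s$.
- If the current reading is $\ell_1$, move $v_1$ to $\ell_0-s$. A changed reading is interpreted as $z_i\le s$.

An unchanged reading is interpreted as the opposite inequality.

Each move of the first kind goes upward. This is clear when it starts at the midpoint or near $\ell_0$. Otherwise it follows an unchanged reading at some boundary $s'$, and then $s<s'$. Likewise, each move of the second kind goes downward. By (3), for short moves every interpretation is correct up to $\delta\rho/2$. The midpoint of the last remaining cell is therefore a valid $\hat z_i$.

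Each comparison costs one ED2 event. It costs one ED1 event if the reading changes, and none otherwise.

Up to $B(L,J)$ cells can be searched with at most $L$ comparisons and $J$ changes. This follows by induction from the classical egg-dropping recursion
$$B(L,J)=B(L-1,J-1)+B(L-1,J):$$
choose $s$ so that a change leaves at most $B(L-1,J-1)$ cells, and no change leaves at most $B(L-1,J)$.

Fix $0<p\le1/2$ and $0<h'<h(p)$. By (1) and (6), Steps 2 and 3 together need at most
$$\frac{p\ln\Delta(g)}{h'}+C\ \text{ events of ED1},\qquad\frac{\ln\Delta(g)}{h'}+C\ \text{ events of ED2},\tag{7}$$
with $C$ independent of the schedule.

*Unknown parameter.* Choose a cycle for each $\theta_0\in\Theta$. Each works on a neighborhood of its $\theta_0$, and finitely many of these neighborhoods cover $\Theta$. Run the experiment of Lemma III.3 with $\eta$ small compared with their radii $\rho$ and a Lebesgue number of the cover. This identifies a cycle valid for the true parameter. Translate into its ball and repeat it forever.

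### D. Accuracy and Rate Analysis

**Theorem III.1.** Let Assumption II.1 hold, let $\gamma_{\bar y}>\gamma_y$, and suppose that $\pm\epsilon$ are not levels.

**(a)** If $\nu\le1$, accuracy $\epsilon$ is attainable if and only if $\kappa(\theta)<0$ for all $\theta\in\Theta$. In that case a ZOH controller attains it with finitely many ED1 events.

**(b)** If $\nu=2$, every pair achieved by a ZOH or buffered controller satisfies
$$\mathcal C(R_1,R_2)\ge H(\theta)\qquad\text{for all }\theta\in\Theta.\tag{8}$$
Conversely, the pair is achieved

- **(b1)** by a ZOH controller, if $\mathcal C(R_1,R_2)>H_s(\theta)$ for all $\theta\in\Theta$;
- **(b2)** by a buffered controller, if (8) is strict for all $\theta\in\Theta$ and either $R_1=\infty$ or $\psi'$ is even.

**(c)** If $\nu>m$, every pair with $R_1,R_2>0$ is achieved by a ZOH controller.

Thus, for $\nu=2$ and the plants of Lemma III.2, (8) is the exact ZOH rate region up to its boundary. For $\nu=2$ and every plant, the infimum of $R_2$ over buffered controllers is $\sup_\Theta H/\ln2$.

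**Proof.** *Achievability.* By Section III-C, it suffices to choose a cycle for each $\theta_0$. A cycle lasts at least $T$.

In (a), repeat a schedule until $\|g\|\le1/2$ and use Step 1 alone. The final deviation is $ge_0$ up to an error of at most $\rho/4$, as in (5). Since the band contains at most one level, ED1 eventually stops.

In (c), use the single dwell point $0$. The number of events per cycle is bounded, and $T$ is arbitrary.

In (b1), put $p=\min\{R_1/R_2,1/2\}$. Choose $h'<h(p)$ and $R'<R_2$ with $H_s(\theta_0)<R'h'$. For some fixed $q$ there are arbitrarily long schedules with $\ln\Delta(g)\le R'h'T$. Step 1 costs $O(q)$ events. By (7), the two counts per cycle are at most $pR'T+C$ and $R'T+C$. For large $T$ these are below $R_1T$ and $R_2T$.

In (b2), argue in the same way with $H$ in place of $H_s$, using many repetitions of a nearly optimal schedule. All of Step 1 is sent at one ED2 event. Once a reading in $\{\ell_0,\ell_1\}$ has been taken, the threshold condition of ED2 never fires again. This settles $R_1=\infty$. If $\psi'$ is even, take all dwell points in $(-\epsilon,0]$. Then $y<\ell_1$ during Step 1, which therefore causes at most one ED1 event.

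*Necessity in (b).* Fix a controller achieving $(R_1,R_2)$, its bound $d$, a parameter $\theta$, an initial state and $\eta>0$.

First, there are $M>0$, a time $t_*$ and a disturbance on $[0,t_*]$ such that every admissible continuation satisfies
$$|y(t)|\le\epsilon,\qquad|x(t)|\le M,\qquad N_i(t)\le(R_i+\eta)t\qquad(t\ge t_*).\tag{9}$$
Otherwise we could extend a disturbance repeatedly, violating (9) at stage $j$ with $M=j$ at a time beyond $j$. By causality, the limiting disturbance would contradict Definition II.1. Property (9) persists when the initial segment is prolonged.

Second, the controller must be able to produce many inputs. Continue with a constant $w=\xi$, $|\xi|\le d/2$, on $[t_*,t_*+\tau]$, and with $w=0$ afterwards. Take $\tau$ small in terms of the Lipschitz constant of the plant. By Gronwall's inequality, two values $\xi,\xi'$ that produce the same input satisfy
$$|x(t_*+\tau)-x'(t_*+\tau)|\ge\tau|\xi-\xi'|/2.$$
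By (9) and Lemma III.1, the values of $\xi$ that produce a given input up to time $t=t_*+\tau+T$ have outer measure at most $(2/\tau)^ne^{-(H-\eta)T}$. Hence, for large $T$,
$$\#\{\text{inputs on }[t_*,t]\}\ge C^{-1}e^{(H-\eta)T}.\tag{10}$$

Third, the detectors allow only few inputs. Before applying (10), prolong the initial segment through one further ED1 event and then one further ED2 event. If either prolongation is impossible, all continuations produce the same input. Otherwise $\bar y$ and the last reading stay in $\{\ell_0,\ell_1\}$ from then on. Since $\gamma_{\bar y}>\gamma_y$, all later ED2 events are timer events.

The input is therefore determined by the binary word recording which readings differ from their predecessors. Up to time $t$, this word has length at most $N_2(t)$ and contains at most $N_1(t)$ ones. By (1) and (9), the number of inputs is at most
$$\big(1+(R_2+\eta)t\big)\,e^{t\,\mathcal C(R_1+\eta,R_2+\eta)}.$$
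Compare with (10), let $T\to\infty$, and then let $\eta\to0$. This proves (8).

*Necessity in (a).* Obtain (9) without the event counts. After prolonging through at most one ED1 event, $\bar y$ is constant for every continuation. All continuations then produce the same input.

Suppose $\kappa(\theta)\ge0$, and put $\mu=d/(4M)$. Add to the disturbances used in (10) the term $\mu x(t)$, truncated at norm $d/2$. The resulting functions of time are admissible. Hence $|x|\le M$ and the truncation is inactive. The plant now evolves with $A+\mu I$, whose growth rate $H$ is at least $\kappa(\theta)+\mu>0$. By (10), the number of inputs is unbounded, a contradiction. ∎

**Remark III.1.** The positive cost in (b) is caused by the requirement $\gamma_{\bar y}>\gamma_y$ of [1], however small the excess. If $\gamma_{\bar y}\le\gamma_y$, then $m=1$, and the proof of (c) already applies to $\nu=2$.

**Remark III.2.** The constructions use short bursts of events and very large inputs, and the tolerated disturbance may be very small. They establish what is possible and are not tuning rules. The lower bounds also hold under input and dwell-time constraints, and when $\theta$ and $x(0)$ are known.

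## IV. Examples

**Example IV.1.** The plant simulated in [1] is
$$\dot x_1=x_2+\theta\cos y,\qquad\dot x_2=u+\theta(y+1),$$
with $\theta=1$ and $y(0)=5$. Its second set of thresholds has $\gamma_y=0.3$ and $\gamma_{\bar y}=0.31$. The levels near zero are $-0.4,\,-0.1,\,0.2,\,0.5$.

Take $\Theta=\{1\}$ and $\epsilon\le\pi/2$. The matrices
$$\mathcal A(y)=\begin{bmatrix}-\sin y&1\\1&0\end{bmatrix}$$
have nonnegative off-diagonal entries, so every schedule product dominates $e^{\mathcal A(\epsilon)T}$ entrywise. Dwelling near $y=\epsilon$ gives the matching upper bound. Therefore
$$\kappa=H=H_s=\tfrac12\Big(\sqrt{4+\sin^2\epsilon}-\sin\epsilon\Big).$$
No controller attains $\epsilon<0.2$. For $0.2<\epsilon<0.4$, the rate region is (8), up to its boundary. For $\epsilon>0.4$, all positive rates are achievable.

At $\epsilon=0.3$ we have $H\approx0.863$, and the infimal ED2 rate is about $1.245$. Evaluating (8) gives the following trade-off.

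| ED2 rate $R_2$ | 2 | 10 | 100 |
|---|---|---|---|
| Infimal ED1 rate $R_1$ | 0.31 | 0.17 | 0.11 |

By Remark III.1, lowering $\gamma_{\bar y}$ from $0.31$ to $0.30$ reduces both infima to zero.

**Example IV.2.** The equilibria alone do not determine the answer. Let $n=2$, $\Theta=\{1\}$ and $\epsilon=1$, with $\psi_1'(y)=y$ and $\psi_2'(y)=(1-3y)/2$ on the band. The matrix $\mathcal A(y)$ has positive trace for $y>0$ and negative determinant for $y\le0$. So every equilibrium in the band is exponentially unstable.

However, the eigenvalues are nonreal near $y=1$. The first case in the proof of Lemma III.2 then gives $\kappa\le-1/2$. By Theorem III.1(a), accuracy $1$ is attained with finitely many sensor transmissions, however coarse the sensor is. This contraction mechanism is known from Brockett's stabilization problem [13].

## V. Conclusion

For the two-detector architecture of [1], the number of sensor levels in the target band governs the cost of robust accuracy. At most one level requires open-loop contraction, two levels impose the entropy bound (8), and more than $m$ levels permit arbitrarily small rates. Two cases are not settled here. When $H<H_s$, the ZOH region is only enclosed between (8) and (b1). When $\gamma_{\bar y}>2\gamma_y$, the range $3\le\nu\le m$ remains open.

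## Appendix

### Proof of Lemma III.1

The only property of $A$ used is that $(c^\top,A)$ is observable. Step 3 balances singular values by inserting a short factor between two copies of a long product, a device used by Bochi and Morris [12].

Continue $f=\theta\psi$ affinely outside the band, keeping it continuously differentiable. This does not affect the trajectories under consideration. Let $K$ be the convex hull of $f'([-\epsilon,\epsilon])$. Let $\mathcal S_T$ be the set of transition matrices over $[0,T]$ of
$$\dot e=(A+a(t)c^\top)e,\qquad a(t)\in K\text{ measurable},$$
and put $\mathcal S=\bigcup_{T\ge0}\mathcal S_T$.

Every such $a$ is a weak-$*$ limit of step functions with values in $f'((-\epsilon,\epsilon))$. So schedule products are dense in $\mathcal S_T$, and $\Delta(g)\ge e^{HT}$ on $\mathcal S_T$. For any input, the time-$T$ map $\phi$ of the plant satisfies
$$D\phi(x)\in\mathcal S_T,\qquad\phi(x)-\phi(x')\in\mathcal S_T(x-x'),\tag{11}$$
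because derivatives and difference quotients of $f$ lie in $K$. We bound the volume of $S=Q\cap\phi^{-1}(Q)$.

***Step 1: reduction to the controllable part.*** Choose $a_0$ in the relative interior of $K$. Put $A_0=A+a_0c^\top$ and $V=\operatorname{span}(K-a_0)$. Let $X$ be the smallest $A_0$-invariant subspace containing $V$, and let $r=\dim X$.

Since $f(y)-f(0)-a_0y\in V$, the map $\phi$ induces an affine map on $\mathbb R^n/X$. Its linear part is $e^{\bar AT}$, where $\bar A$ is induced by $A_0$. Let $\bar H$ be the sum of the positive real parts of the eigenvalues of $\bar A$. In singular-value coordinates, the projection of $S$ lies in a box of volume at most $C/\Delta(e^{\bar AT})\le Ce^{-\bar HT}$.

Every $g\in\mathcal S_T$ preserves $X$ and induces $e^{\bar AT}$ on the quotient. Hence
$$HT\le\lim_{j\to\infty}\tfrac1j\ln\Delta(g^j)=\sum_i\ln^+|\lambda_i(g)|\le\bar HT+\ln\Delta(g|_X).\tag{12}$$
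Put $H_X=H-\bar H$. By Fubini's theorem, it suffices to bound the $r$-dimensional volume of each slice $S\cap(x+X)$ by $Ce^{-(H_X-\eta)T}$. For $r=0$ this follows from (12). From now on $r\ge1$, all linear maps are restricted to $X$, and $S$ denotes a slice.

***Step 2: local steering.*** Let $g_0=e^{A_0}\in\mathcal S_1$. We claim that there is $\alpha>0$ such that, for $\xi,\zeta\in X$,
$$|\zeta-g_0\xi|\le\alpha|\xi|\quad\Longrightarrow\quad\zeta\in\mathcal S_1\xi.\tag{13}$$
For $\xi\ne0$, the derivative of the endpoint with respect to $a(\cdot)$ at $a_0$ is
$$\tilde a\mapsto\int_0^1e^{A_0(1-t)}\tilde a(t)\,\big(c^\top e^{A_0t}\xi\big)\,dt,\qquad\tilde a\in L^\infty([0,1],V).$$
The scalar factor is analytic, and it is not identically zero by observability. A functional that annihilates the range therefore annihilates every $e^{A_0t}V$, and hence $X$. So the derivative is onto. The implicit function theorem, compactness of the unit sphere and homogeneity give (13).

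Call a pair of subspaces $(E,F)$, of dimensions $k$ and $r-k$, *separated* if $gE\cap F=\{0\}$ for all $g\in\mathcal S$. Let $\mathcal I$ be the set of $k$ for which such a pair exists. It contains $0$ and $r$.

***Step 3: the indices in $\mathcal I$ carry the growth.*** We show that, for all large $T$,
$$\max_{k\in\mathcal I}\|\wedge^kg\|\ge e^{(H_X-\eta)T}\qquad\text{for all }g\in\mathcal S_T.\tag{14}$$

Let $k\notin\mathcal I$, and let $(E,F)$ have dimensions $k$ and $r-k$. Since $(g_0E,F)$ is not separated, $gg_0\xi\in F$ for some $g\in\mathcal S$ and some nonzero $\xi\in E$. For $(E',F')$ near $(E,F)$, choose $\xi'\in E'$ near $\xi$ and $\zeta'\in F'$ near $gg_0\xi$. By (13), $g^{-1}\zeta'\in\mathcal S_1\xi'$. Compactness of the Grassmannians now gives a time $T_*$ with the following property: for every pair $(E,F)$, some $g'\in\mathcal S_t$ with $t\le T_*$ satisfies $g'E\cap F\ne\{0\}$.

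Given any $g\in\mathcal S_T$, apply this with $E$ spanned by its first $k$ left singular vectors and $F$ spanned by its last $r-k$ right singular vectors. Let $P$ be the leading rank-one term in the singular value decomposition of $\wedge^kg$. The remainder has norm $\|\wedge^kg\|\,\sigma_{k+1}/\sigma_k$. The relation $g'E\cap F\ne\{0\}$ says that $P(\wedge^kg')P=0$. Therefore
$$\|\wedge^k(gg'g)\|\le C\,\|\wedge^kg\|^2\,\sigma_{k+1}(g)/\sigma_k(g).\tag{15}$$
For every other index $l$, $\|\wedge^l(gg'g)\|\le C\|\wedge^lg\|^2$.

Let $\Omega$ be the compact set of all limits of vectors
$$\big(T_j^{-1}\ln\|\wedge^kg_j\|\big)_{k=0}^r,\qquad g_j\in\mathcal S_{T_j},\quad T_j\to\infty.$$
Each $\omega\in\Omega$ is concave in $k$, and $\max_k\omega_k\ge H_X$ by (12). Given $\omega^0\in\Omega$, choose $\omega\in\Omega$ that minimizes $\sum_k\omega_k$ subject to $\omega\le\omega^0$ componentwise.

Suppose that $\chi=2\omega_k-\omega_{k-1}-\omega_{k+1}>0$ for some $k\notin\mathcal I$. Along a sequence defining $\omega$, we have $\sigma_{k+1}/\sigma_k=e^{-(\chi+o(1))T_j}$. By (15), a subsequence of the products $g_jg_j'g_j$ defines $\omega'\in\Omega$ with $\omega'\le\omega$ and $\omega_k'\le\omega_k-\chi/2$. This contradicts minimality.

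So $\omega$ is affine between consecutive elements of $\mathcal I$, and
$$\max_{k\in\mathcal I}\omega^0_k\ge\max_{k\in\mathcal I}\omega_k=\max_k\omega_k\ge H_X.$$
Since $\omega^0$ was arbitrary, (14) follows.

***Step 4: for $k\in\mathcal I$ the growth has a bounded integral.*** We show that
$$\int_S\|\wedge^kD\phi(x)\|\,dx\le C,\tag{16}$$
with $C$ independent of $T$, the input and the slice. For $k=0$ this holds because $S$ is bounded. For $k=r$ it is the change-of-variables formula.

Let $0<k<r$ and let $(E,F)$ be separated. Then every pair $(E',F')$ near $(g_0E,g_0^{-1}F)$ is separated. Indeed, by (13), every nonzero vector of $E'$ can be reached from $E$ by an element of $\mathcal S_1$. Likewise, every nonzero vector of $F'$ can be sent into $F$. A connection from $E'$ to $F'$ would thus give one from $E$ to $F$.

Hence there are nonempty open sets of linear maps $\iota:\mathbb R^k\to X$ and $\pi:X\to\mathbb R^k$ such that $\pi g\iota$ is invertible for all $g\in\mathcal S$. Identify the slice and its image with subsets of $X$ by translation. By (11), each map $s\mapsto\pi\phi(x+\iota s)$ is injective. It sends the set $\{s:x+\iota s\in S\}$ into a set of bounded diameter. Change of variables on these planes, followed by Fubini's theorem, gives
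$$\int_S|\det(\pi D\phi(x)\iota)|\,dx\le C.$$

As $\iota$ ranges over an open set, the $k$-vectors $\wedge^k\iota$ span $\wedge^kX$, because a polynomial that vanishes on an open set vanishes identically. The same holds for $\pi$ in the dual space. So, for every linear map $g$, the norm $\|\wedge^kg\|$ is at most a constant times the sum of $|\det(\pi g\iota)|$ over a fixed finite family of such pairs. This proves (16).

Summing (16) over $k\in\mathcal I$ and using (14) gives $\operatorname{vol}(S)\le Ce^{-(H_X-\eta)T}$. Since $\eta$ is arbitrary, the constant can be absorbed. ∎

### Proof of Lemma III.2

If $\psi$ is affine, $\mathcal A$ is constant, and both rates equal the sum of the positive real parts of its eigenvalues. If $n=1$, both equal $\max\{0,\min\theta\psi'\}$, with the minimum taken over the band.

Let $n=2$ and $K=\theta\psi'([-\epsilon,\epsilon])$. For $a\in K$, the matrix $A+ac^\top$ has trace $a_1$ and characteristic polynomial $P_a(s)=s^2-a_1s-a_2$.

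*Case 1: some $P_a$ has nonreal roots.* The same is then true at an interior dwell point. Dwelling there for a bounded time gives a factor $g'$ that maps any prescribed line to any other. For $g=e^{\mathcal A(y)T}$, the argument for (15) gives
$$\|gg'g\|\le C\det g=Ce^{\theta\psi_1'(y)T}.$$
Thus $\kappa\le\frac12\min_Ka_1$ and $H_s\le\max\{0,\min_Ka_1\}$. The inequality $\Delta(g)\ge\max\{1,\det g\}$ gives $H\ge\max\{0,\min_Ka_1\}$.

*Case 2: every $P_a$ has real roots.* Denote the larger root by $\lambda_+(a)$. The function $P_a(s)$ is convex in $s$ and affine in $a$, and $K$ is convex. By the minimax theorem there is $s_0$ with $P_a(s_0)\le0$ for all $a\in K$.

Let $g$ be a schedule product of duration $T$, with spectral radius $e^{\Lambda_1T}$ and determinant $e^{\Lambda_2T}$. Its transpose is the transition matrix of
$$\dot\xi_1=a_1\xi_1+a_2\xi_2,\qquad\dot\xi_2=\xi_1$$
along the reversed schedule. With $\zeta=\xi_1-s_0\xi_2$, this becomes
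$$\dot\zeta=(a_1-s_0)\zeta-P_a(s_0)\xi_2,\qquad\dot\xi_2=\zeta+s_0\xi_2,$$
which preserves the nonnegative quadrant.

Start from a Perron eigenvector. Then $\xi_2>0$, and $s=\xi_1/\xi_2$ is a $T$-periodic solution of $\dot s=-P_a(s)$ with mean $\Lambda_1$. Since $\zeta$ stays positive once it is positive, either $s>s_0$ everywhere or $s\equiv s_0$.

Take $t$ uniformly distributed on $[0,T]$ and put $\bar a=\mathbb E[a(t)\mid s(t)]\in K$. Periodicity gives $\mathbb E[\varphi(s)P_a(s)]=0$ for every continuous $\varphi$, so $P_{\bar a}(s)=0$ almost surely. If $s>s_0$, this root is $\lambda_+(\bar a)$. If $s\equiv s_0$, the other root is $\Lambda_2-\Lambda_1\le\Lambda_1$, and the same conclusion holds. Therefore
$$(\Lambda_1,\Lambda_2)=\mathbb E\,\big(\lambda_+(\bar a),\bar a_1\big).$$

By Carathéodory's theorem, this is a convex combination of three points $(\lambda_+(a),a_1)$ with $a\in K$. Dwell near the three corresponding outputs for long times, in the same proportions. Submultiplicativity gives
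$$H_s\le\max\{0,\Lambda_1,\Lambda_2\}\le T^{-1}\ln\Delta(g).$$
Taking the infimum over schedules yields $H_s\le H$. ∎
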